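# The Minimum-Degree Threshold of Double-Loop Glauber Dynamics for Gaussian Boson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-loop Glauber dynamics of Zhang et al. is a Markov chain on matchings whose output converges to the Gaussian Boson Sampling (GBS) distribution of a graph. It is known to mix in polynomial time on $2n$-vertex graphs of minimum degree $2n-O(1)$. We determine how far this degree condition can be relaxed. For minimum degree at least $n+k$ with $k\ge C\log(2n)$, and for any fugacity between $n^{-O(1)}$ and $n^{O(1)}$, the worst-case mixing time is $2^{\Theta(n/k)}$ up to polynomial factors. The lower bound holds for all $k\ge0$ and all fugacities. In the stated fugacity range, the worst-case mixing time is therefore polynomial exactly when $k=\Omega(n/\log n)$. The upper bound rests on a new switching inequality for the overlap of perfect matchings. We also construct graphs, not dense in this sense, on which the chain needs stretched-exponential time from the empty matching, at every fixed fugacity.

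## I. Introduction

Gaussian Boson Sampling [1] has been proposed as a tool for graph problems such as densest $k$-subgraph [2]. Its collision-free outputs are vertex sets, weighted by the square of their number of perfect matchings. Zhang et al. [3] designed the *double-loop Glauber dynamics* to sample this distribution classically. The chain adds and deletes single edges of a matching, but it may delete an edge only if that edge occurs in a fresh random perfect matching of the covered vertices.

For $2n$-vertex graphs of minimum degree $2n-\xi$, with $\xi$ constant and fugacity $\lambda>1/4$, Ref. [3] gives the mixing bound $\tilde O(n^{2\xi+6})$. It also gives a cubic graph on which the chain is exponentially slow from a specially chosen state. To our knowledge, the degrees between these extremes have not been analyzed.

Related problems are now much better understood. Anand et al. [4] sample the GBS distribution of every graph in polynomial time, using a different chain. The single-loop dynamics mixes in near-linear time on every graph at fixed fugacity [5]. Perfect matchings can be approximately counted in every graph [6], so the inner loop of [3] can always be approximated efficiently. The remaining question for the double-loop algorithm is whether its outer loop mixes. Results for other chains on perfect matchings [7, 8] suggest that Dirac's condition, minimum degree $n$, might be enough.

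In this work, we show that it is not, and we locate the threshold at minimum degree $n+\Theta(n/\log n)$. Our lower bound comes from a maximal matching whose edges are all exponentially unlikely in the inner loop. A matching upper bound shows that this construction is optimal up to polynomial factors and the constant in the exponent, provided the degree is at least $n+C\log(2n)$. The upper bound also covers inverse-polynomial fugacities, which a physical GBS encoding of a dense graph requires. A second construction shows that, on general graphs, slow mixing does not depend on an adversarial initial state.

Section II states the results and Section III discusses what remains open. All proofs are in the Supplementary Information.

## II. Results

### A. Gaussian Boson Sampling and the double-loop dynamics

Let $G=(V,E)$ be a simple graph with $|V|=2n$ and minimum degree $\delta(G)$. Let $\operatorname{Haf}(S)$ be the number of perfect matchings of $G[S]$. For a matching $X$, let $V(X)$ be its vertex set and put $\operatorname{Haf}(X)=\operatorname{Haf}(V(X))$. The GBS distribution with fugacity $\lambda>0$ is
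$$\nu(S)\propto\lambda^{|S|}\operatorname{Haf}(S)^2 .$$

Whenever $e\notin X$ and $X+e$ is a matching, the double-loop dynamics has transitions
$$P(X,X+e)=\frac{\lambda^2}{|E|(1+\lambda^2)},\qquad P(X+e,X)=\frac1{|E|(1+\lambda^2)}\cdot\frac{\operatorname{Haf}(X)}{\operatorname{Haf}(X+e)} .$$
With the remaining probability it stays put. The last ratio is the probability that a uniform perfect matching of $V(X+e)$ contains $e$. As in the mixing theorems of [3], we take the inner sampler to be exact and count outer steps.

The chain is reversible with respect to $\pi(X)\propto\lambda^{2|X|}\operatorname{Haf}(X)$. Its output is $V(X)$, whose stationary law is $\nu$. Let $t_{\rm mix}(\epsilon)$ be the total variation mixing time from the worst initial state. Define
$$t^*_\lambda(n,k)=\max\{t_{\rm mix}(1/4):\ |V|=2n,\ \delta(G)\ge n+k\}$$
for integers $0\le k\le n-1$.

### B. Mixing time on dense graphs

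Our first result is the lower bound.

**Theorem 1.** *For all $0\le k\le n-1$ and all $\lambda>0$,*
$$t^*_\lambda(n,k)\ \ge\ \frac{2^{\,n/(4k+4)-10}}{(k+1)^4}.$$
*For a suitable such graph and initial state, even the output $V(X_t)$ is at distance more than $1/4$ from $\nu$ at all times below this bound.*

In particular, the chain can need $2^{n/4-10}$ steps on a graph of minimum degree $n$. The construction, given in Supplementary Note 1, joins a chain of complete bipartite blocks to a large independent set. The independent set supplies almost all of the degree, but the inner loop cannot see it while its vertices are uncovered.

The exponent $n/k$ has the correct order.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\delta(G)\ge n+k$ with $k\ge C\ln(2n)$, let $\lambda>0$, and put $\Lambda=\max\{\lambda,1/\lambda\}$. Then, for $0<\epsilon\le1/4$,*
$$t_{\rm mix}(\epsilon)\le(n\Lambda)^C\,2^{Cn/k}\ln(1/\epsilon).$$

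The two theorems immediately give the threshold.

**Corollary 1.** *Let $k=k(n)$, and suppose $n^{-a}\le\lambda\le n^a$ for a constant $a$. Then $t^*_\lambda(n,k)$ is polynomially bounded if and only if $k=\Omega(n/\log n)$.*

Theorem 2 is proved in Supplementary Note 3, in two steps. Canonical paths first give a Poincaré inequality for jumps that change a bounded number of edges. We then replace each jump by a bounded number of actual transitions.

The difficulty in the second step is that deleting an edge can reduce the Hafnian exponentially. We prevent this by first covering a few well-chosen extra vertices. Covering them may itself require a deletion, so we must find edges that are safe to delete. This leads to the following question.

### C. Overlap of perfect matchings

How rarely can a uniform perfect matching meet a fixed one? Bucić et al. [9] proved that the probability is at least $1/2$ in bipartite graphs. In general graphs on $s$ vertices, they proved the lower bound $1/(2^{s/2-1}+1)$ and gave a cubic example with exponentially small probability. That example is the graph later used in [3]. For dense regular robust expanders, the overlap is asymptotically Poisson [10]. We determine the order of the exponent in terms of the minimum degree alone.

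**Theorem 3.** *Let $\Gamma$ have $s$ vertices, minimum degree $d\ge300\ln(4s)$, and a perfect matching $X$. A uniform perfect matching $Y$ of $\Gamma$ satisfies*
$$\Pr[X\cap Y\ne\varnothing]\ge\frac{e^{-60s/d}}{50s^4}.$$
*Conversely, for all even $w\ge2$ and even $s\ge2w$, some $s$-vertex graph of minimum degree at least $w$ has a perfect matching $X$ with*
$$\Pr[X\cap Y\ne\varnothing]\le8w^4\,2^{-\lfloor s/(2w)\rfloor}.$$

Supplementary Note 2 proves a stronger form of the first statement. We borrow two ideas from [9]: passing to a bipartite subgraph, and decoding a switched path from the absence of chords. The new ingredient is a random alternating walk whose forced steps along $X$ are interleaved with free steps. The possible reversals of its free steps lie in disjoint vertex sets. This gives an exponential series in $s/d$, with no logarithmic loss in the exponent.

### D. Starting from the empty matching

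Theorem 1 and the example of [3] both start the chain inside a trap. The next result shows that the chain can enter a trap by itself.

**Theorem 4.** *There is an infinite family of graphs with the following property for every fixed $\lambda>0$. If the graph has $2n$ vertices and $X_0=\varnothing$, then the output $V(X_t)$ is at total variation distance $1-o(1)$ from $\nu$, uniformly for*
$$2n^2\le t\le2^{n^{1/17}}.$$

The graphs are rings of cliques. With high probability, the initial greedy phase occupies a link at every position of the ring. A parity constraint then makes all these links exponentially unlikely in the inner loop. The proof is in Supplementary Note 4.

## III. Discussion

The degree condition of [3] can be relaxed from $2n-O(1)$ to $n+\Omega(n/\log n)$, and no further. Our lower bounds concern the double-loop chain; the distribution itself remains easy to sample by [4]. The exponent $C$ in Theorem 2 is large, and we have not optimized it. Three questions remain.

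- What is the threshold for bipartite graphs? Theorem 2 does not apply to them. By [9], they contain no single-state trap of the kind used in Theorem 1.
- Does Theorem 2 also hold for $1\le k<C\ln(2n)$? This range does not affect Corollary 1.
- Can the chain be slow from the empty matching on graphs of linear minimum degree?

## References

[1] C. S. Hamilton et al., Gaussian boson sampling, Phys. Rev. Lett. 119, 170501 (2017).

[2] J. M. Arrazola and T. R. Bromley, Using Gaussian boson sampling to find dense subgraphs, Phys. Rev. Lett. 121, 030503 (2018).

[3] Y. Zhang, S. Zhou, X. Wang, Z. Wang, Z. Yang, R. Yang, Y. Xue, and T. Li, Efficient classical sampling from Gaussian boson sampling distributions on unweighted graphs, Nat. Commun. 16, 9335 (2025).

[4] K. Anand, Z. Chen, M. Cryan, G. Freifeld, L. A. Goldberg, H. Guo, and X. Zhang, Simulating Gaussian boson sampling on graphs in polynomial time, arXiv:2511.16558.

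[5] T. Miao and Y. Yin, Sampling matchings in near-linear time, arXiv:2609.21936.

[6] OpenAI, A fully polynomial randomized approximation scheme for perfect matchings in general graphs, preprint, github.com/openai/math (2026).

[7] M. Jerrum and A. Sinclair, Approximating the permanent, SIAM J. Comput. 18, 1149 (1989).

[8] R. J. Kang and C. Legrand-Duchesne, Dirac's theorem and the switch geometry of perfect matchings, arXiv:2604.17911.

[9] M. Bucić, P. Devlin, M. Hendon, D. Horne, and B. Lund, Perfect matchings and derangements on graphs, arXiv:1906.05908.

[10] B. Granet and F. Joos, Random perfect matchings in regular graphs, arXiv:2301.10131.

[11] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (1989).

[12] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (AMS, 2017).

# Supplementary Information

Note 1 proves Theorem 1 and the second half of Theorem 3. Note 2 proves the switching lemma and the first half of Theorem 3. Notes 3 and 4 prove Theorems 2 and 4. We write $x\sim y$ for adjacency, $N(y)$ for the neighborhood of $y$, and $Y(x)$ for the partner of $x$ in a matching $Y$. We set $(-1)!!=1$.

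## Supplementary Note 1: A Dense Hard Instance

*Proof of the second half of Theorem 3.* Put $L=\lfloor s/(2w)\rfloor$ and write $s=2wL+c_0+c_1$, with $c_0,c_1\in[0,w]$ even. Take disjoint sets
$$C_0,\ A_1,B_1,\ \dots,\ A_L,B_L,\ C_1,$$
where $|A_i|=|B_i|=w$, $|C_0|=c_0$ and $|C_1|=c_1$. The graph $\Gamma$ has:

- all edges between $A_i$ and $B_i$;
- a perfect matching of *links* between $B_i$ and $A_{i+1}$, for $i<L$;
- all edges inside $C_0\cup A_1$ and inside $B_L\cup C_1$.

Then $\delta(\Gamma)\ge w$. Let $X$ consist of all links, a perfect matching of $C_0\cup A_1$ whose edges all meet $A_1$, and a perfect matching of $B_L\cup C_1$ whose edges all meet $B_L$.

For a perfect matching $Y$, let $j$ be the number of vertices of $A_1$ not matched into $B_1$. Since $c_0$ is even, so is $j$. Each block is balanced, so $Y$ uses exactly $j$ links in every layer and matches exactly $j$ vertices of $B_L$ inside $B_L\cup C_1$. If $j=0$, then $X\cap Y=\varnothing$.

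The number of perfect matchings with a given even $j$ is
$$a_j=\binom wj^{L+1}\big((w-j)!\big)^L(c_0+j-1)!!\,(c_1+j-1)!! .$$
For $j\ge2$ we have $j!\ge2^{j/2}$, and hence
$$\frac{a_j}{a_0}\le\binom wj\frac{(2w)^j}{(j!)^L}\le q^{j/2},\qquad q=4w^42^{-L}.$$
If $q\le1/2$, summing over even $j\ge2$ gives $\Pr[X\cap Y\neq\varnothing]\le2q$. If $q>1/2$, that bound is trivial. ∎

*Proof of Theorem 1.* Let $w=2k+2$, and let $s$ be the even number in $\{n+k,n+k+1\}$. If $s<2w$, the claimed bound is below $1$, so only time $0$ is concerned and the complete graph suffices.

Otherwise, take $\Gamma$ and $X$ as above. Add an independent set $I$ of $2n-s>0$ vertices, each joined to all of $\Gamma$. Vertices of $I$ have degree $s\ge n+k$. The other vertices have degree at least $2n-s+w>n+k$.

The matching $X$ is maximal, so the chain can leave it only by a deletion. Since $V(X)$ induces $\Gamma$, this has probability at most $8w^42^{-L}$ per step.

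Replacing a vertex of $V(X)$ by a vertex of $I$ does not decrease the Hafnian, so $\nu(V(X))\le1/2$. Starting from $X$, the output is therefore at distance more than $1/4$ from $\nu$ whenever $t<2^L/(32w^4)$. The same then holds for the distance of $X_t$ from $\pi$. Finally, $L\ge n/(4k+4)-1$. ∎

## Supplementary Note 2: A Switching Lemma

We start with the standard augmentation along a path of length three [7].

**Lemma S1.** *Let $u,v\notin T$ be distinct, with $|N(u)\cap T|+|N(v)\cap T|>|T|$. The perfect matchings of $T$ inject into those of $T\cup\{u,v\}$, by a map that replaces one edge with two.*

*Proof.* In any perfect matching of $T$, some edge receives at least three edges from $\{u,v\}$. Label its ends $a,b$ so that $u\sim b$ and $v\sim a$, and replace $ab$ by $ub,av$. To invert the map, delete $u,v$ and join their partners. ∎

Given a matching $M$, let $h_c(T)$ count the perfect matchings of $T$ that contain all but at most $c$ edges of $M$.

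**Lemma S2.** *Let $\Gamma$ be a graph on a vertex set $S$ of size $s$. Let $F\ne\varnothing$ and $M$ be vertex-disjoint matchings in $\Gamma$, and let $d\ge300\ln(4s)$ be an integer. Call a vertex low if its degree is at most $s/2$. If at most $\delta(\Gamma)-d$ low vertices lie outside $V(F)$, then*
$$h_0(S)\le100\,s^3e^{60s/d}\sum_{f\in F}h_3(S\setminus f).$$

*Proof.* Denote the sum by $\Sigma$. Put $W=V(F)$, and let $R$ be the set of vertices outside $W$ that are not low. At most $\Sigma$ perfect matchings contain $M$ and meet $F$. It remains to count the family $\mathcal Y$ of those that contain $M$ and avoid $F$. We map each $Y\in\mathcal Y$ to a random matching $Y^*$ that misses two vertices.

*Step 1: a digraph and a starting point.* Fix $Y\in\mathcal Y$. Write $x\to x'$ if $x\ne x'$ and $x\sim Y(x')$. Every vertex has at least $d-1$ out-neighbors in $W\cup R$.

For $a\in W$, put $\bar a=Y(F(a))$. The map $a\mapsto\bar a$ is injective. Since $Y\cap F=\varnothing$, the vertices $a$ and $\bar a$ lie on different edges of $Y$, and $a\to\bar a$.

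There are two cases.

- **Open case:** some $x_1\in W$ and $r\in R\setminus\{Y(x_1),\bar x_1\}$ satisfy $Y(x_1)\sim Y(r)$. Fix such a pair. Forbid $r$, $Y(r)$, and every $x\in W$ with $\bar x\in\{r,Y(r)\}$. This forbids at most four vertices, and $x_1$ is not among them.
- **Closed case:** there is no such pair. Take any $x_1\in W$ and forbid all of $R$. For $a\in W$, the absence of a pair with first member $F(a)$ shows that the only possible out-neighbor of $\bar a$ in $R$ is $Y(a)$.

In both cases, for every $a\in W$ we can fix $m=d-5$ unforbidden out-neighbors of $\bar a$ in $W\cup R$. Call them the *candidates* of $\bar a$.

*Step 2: a bipartition.* Choose one *positive* endpoint of each edge of $Y$ by independent fair coins. Call $x\in R$ *usable* if it is positive. Call $x\in W$ usable if both $x$ and $\bar x$ are positive.

Each candidate is usable with probability at least $1/4$ and depends on at most two coins. Each coin affects at most four candidates. Thus the number of usable candidates of $\bar a$ has bounded differences $c_i$ with $\sum c_i^2\le8m$. McDiarmid's inequality [11] bounds the probability of a downward deviation $z$ by $\exp(-2z^2/\sum c_i^2)$. So fewer than $m/8$ candidates are usable with probability at most $e^{-m/256}<1/(4s)$.

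The vertex $x_1$ is usable with probability $1/4$, and $m/8\ge d/10$. We can therefore fix the coins so that $x_1$ is usable and every $\bar a$ has at least $p=\lceil d/10\rceil$ usable candidates. Keep exactly $p$ for each.

*Step 3: the walk.* Start at $x_1$. For odd $t$, take the *forced step* $x_{t+1}=\bar x_t$. For even $t$, take a *free step* to one of the $p$ kept candidates of $x_t$, chosen uniformly. Stop at the first $t$ at which one of the following holds, giving priority to an exit.

- **Exit:** $t$ is odd and $x_t\in R$. In this case set $i=1$.
- **Return:** $x_t\to x_i$ for some $i<t$ such that the stretch $x_i,\dots,x_t$ includes a forced step. Take the largest such $i$.

The walk never repeats a vertex. Indeed, suppose $x_{t+1}=x_l$ is the first repetition. Then $x_t\to x_l$ and there was no return at time $t$, so $l=t-1$ and $l$ is even. This gives $\bar x_t=\bar x_{t-2}$, and hence the earlier repetition $x_t=x_{t-2}$, a contradiction.

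So the walk stops. Its vertices are distinct and positive, so they lie on distinct edges of $Y$. Put $y_j=Y(x_j)$ and define
$$Y^*=\big(Y\setminus\{x_jy_j:i\le j\le t\}\big)\cup\{x_jy_{j+1}:i\le j<t\}.$$
This is a matching that misses exactly $y_i$ and $x_t$. Each forced step inserts an edge of $F$, so $Y^*$ contains some $f\in F$.

*Step 4: there are at most $2s^3\Sigma$ possible images.* After a return, adding $x_ty_i$ gives a perfect matching containing $f$. It also contains $M$, because every removed edge meets $W$. Returns therefore produce at most $s\Sigma$ images.

An exit can occur only in the open case, where the walk avoids $r$ and $Y(r)$. Replace the edge $rY(r)$ of $Y^*$ by $y_1Y(r)$. The uncovered vertices are now $r$ and $x_t$, both of degree more than $s/2$. If they are adjacent, add their edge. Otherwise, apply Lemma S1 to $T=S\setminus(f\cup\{r,x_t\})$. It applies because their degrees into $T$ sum to more than $s-4=|T|$.

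We obtain a perfect matching containing $f$. Only three edges of $M$ can have been lost: $x_ty_t$, $rY(r)$, and the edge replaced in Lemma S1. Given $f,r,x_t,y_1$, we can recover $Y^*$. Exits therefore produce at most $s^3\Sigma$ images.

*Step 5: each image receives little mass.* Fix $Y^*$. Specify which uncovered vertex is $y_i$, the parities of $i$ and $t$, and the number $q$ of free steps in the stretch. For each $q$ there are at most eight specifications. Each determines the pattern of steps. The number $q'$ of forced steps satisfies $q'\ge1$ and $|q-q'|\le1$.

Since $y_{j+1}=Y^*(x_j)$, the sequence $x_i,\dots,x_{t-1}$ determines both $Y$ and the stretch. The walk did not stop at any time $j<t$, so
$$x_j\in N_j:=N(y_j)\setminus\bigcup_{i\le l\le j-2}N(y_l)\qquad(i\le j<t).$$
The set $N_j$ is determined by the earlier terms of the sequence. The sets $N_j$ with $j$ of a given parity are pairwise disjoint.

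For the $q$ even indices, the sizes $|N_j|$ thus sum to at most $s$. For odd $j$, we also know that $x_j$ is covered by $Y^*\cap F$. That matching has at most $q+q'\le3q'$ edges, because $Y$ avoids $F$. So for the $q'$ odd indices, the sizes $|N_j\cap V(Y^*\cap F)|$ sum to at most $6q'$.

By the AM–GM inequality, along any valid sequence the product of all these sizes is at most
$$6^{q'}(s/q)^q\le6\,\frac{(6s)^q}{q!},$$
where $(s/q)^q=1$ for $q=0$. Guessing each term uniformly from its set produces each valid sequence with probability at least the reciprocal of this bound. The bound therefore also limits the number of valid sequences.

For a given $Y$, a specified stretch occurs with probability at most $p^{-q}$. This is because the walk visits its first vertex at most once, and must then make $q$ prescribed choices. Hence
$$\sum_{Y\in\mathcal Y}\Pr[Y\mapsto Y^*]\le48\sum_{q\ge0}\frac{(6s/p)^q}{q!}\le48e^{60s/d}.$$
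Summing over the images gives $|\mathcal Y|\le96s^3e^{60s/d}\Sigma$, and the lemma follows. ∎

*Proof of the first half of Theorem 3.* Apply Lemma S2 with $F=X$ and $M=\varnothing$. It gives $\mathbb E|X\cap Y|\ge e^{-60s/d}/(100s^3)$. Now use $|X\cap Y|\le s/2$. ∎

## Supplementary Note 3: The Upper Bound for Dense Graphs

Throughout this note, $\delta(G)\ge n+k$ and $k\ge C\ln(2n)$. *Bounded* means at most an absolute constant. The lemmas are applied a bounded number of times, and the resulting constants do not depend on $C$. We choose $C$ last, so $k$ is much larger than all of them.

### A. Covering additional vertices

**Lemma S3.** *Let $I$ be independent and put $S=V\setminus I$. Let $T_0\subseteq T\subseteq S$, with $|T_0|$ even and $S\setminus T_0$ bounded. Let $Q$ be a bounded vertex set. There is a set $U_0\subseteq I\setminus Q$ with $|U_0|\le|T\setminus T_0|$, empty if $|I|\le k/2$, with the following property.*

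*For every bounded $U$ with $U_0\subseteq U\subseteq I$ and $|T\cup U|$ even, the perfect matchings of $T_0$ inject into those of $T\cup U$, by a map that changes a bounded number of edges.*

*Proof.* To each vertex of $T\setminus T_0$ with more than $k/2$ neighbors in $I$, assign its own neighbor in $I\setminus Q$. These neighbors form $U_0$.

The remaining vertices of $(T\cup U)\setminus T_0$ are even in number. Each has at least $n+k/2$ neighbors in $S$, and so more than $n$ neighbors in $T_0$. Insert them two at a time by Lemma S1. Then add the assigned edges. ∎

### B. Canonical paths with bounded jumps

**Lemma S4.** *There is an absolute constant $c$ such that every real function $g$ on matchings satisfies*
$$\operatorname{Var}_\pi g\le(n\Lambda)^{O(1)}\sum_{|X\oplus X'|\le c}\min\{\pi(X),\pi(X')\}\,\big(g(X)-g(X')\big)^2 .$$

*Proof.* Following [4], take two copies of $G$ and join the two copies of each vertex by a *rung*. Give rungs weight $1$ and all other edges weight $\lambda$. Let $w(\cdot)$ be the product weight of a matching.

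Perfect matchings of this graph correspond to pairs $(X,Y)$ of matchings of $G$ with $V(X)=V(Y)$. Their total weight is
$$Z=\sum_S\psi(S)^2,\qquad\psi(S)=\lambda^{|S|/2}\operatorname{Haf}(S),$$
and the marginal law of $X$ is $\pi$.

Let $\Omega$ consist of the matchings of the doubled graph that miss at most two vertices. For a fixed missing pair, the total weight has the form $\sum_R\psi(R\cup A)\psi(R\cup B)$. Here $A,B$ are fixed, and $R$ ranges over certain sets disjoint from both. By Cauchy–Schwarz this is at most $Z$. Thus $w(\Omega)=O(n^2)Z$, as observed in [4].

Join perfect matchings $J,J'$ by the canonical path of [7]. It treats the cycles of $J\oplus J'$ in a fixed order. On each cycle it deletes one edge, exchanges edges one at a time around the cycle, and adds the last edge. The path stays in $\Omega$, has length $O(n)$, and changes at most two edges per step.

Let $\omega$ lie on this path. The multiset $J+J'-\omega$ covers the missing vertices of $\omega$ twice and all other vertices once. Deleting at most two edges turns it into some $\eta\in\Omega$, and
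$$w(J)w(J')\le\Lambda^2w(\omega)w(\eta).$$
We can recover $(J,J')$ from $\omega$, $\eta$, the deleted edges, the number of completed cycles, and one bit specifying which alternating half of the current cycle belongs to $J$. So the pairs whose paths visit $\omega$ have total weight at most $(n\Lambda)^{O(1)}Zw(\omega)$. Applying Cauchy–Schwarz along the paths gives, for every $\phi:\Omega\to\mathbb R$,
$$\sum_{J,J'}\frac{w(J)w(J')}{Z^2}\big(\phi(J)-\phi(J')\big)^2\le(n\Lambda)^{O(1)}\sum_{|\omega\oplus\omega'|\le2}\frac{w(\omega)}Z\big(\phi(\omega)-\phi(\omega')\big)^2.\tag{S1}$$

We next round each $\omega\in\Omega$ to a perfect matching $(X_\omega,Y_\omega)$ at bounded distance. Perfect matchings are left unchanged. Otherwise, let $X,Y$ be the parts of $\omega$ in the two copies, so that $|V(X)\oplus V(Y)|\le2$. Take a maximal matching $M$ of $G-(V(X)\cup V(Y))$. Let $I$ be the independent set that it leaves uncovered there, and put $S=V\setminus I$.

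Apply Lemma S3 with $T=S$, once with $T_0=V(X\cup M)$ and once with $T_0=V(Y\cup M)$. Let $U$ be the union of the two sets $U_0$. If $|S\cup U|$ is odd, then $U\ne I$ because $|V|$ is even, and we add one more vertex of $I$ to $U$. We obtain two perfect matchings of $S\cup U$, at bounded distance from $X\cup M$ and $Y\cup M$. Deleting from both the edges of $M$ that they share gives $(X_\omega,Y_\omega)$.

Put $\phi(\omega)=g(X_\omega)$ in (S1). The left side becomes $2\operatorname{Var}_\pi g$. On the right, $X_\omega\oplus X_{\omega'}$ is bounded. Every element of $\Omega$ has $n^{O(1)}$ others within bounded distance, and their weights differ from its own by a factor $\Lambda^{O(1)}$. Hence the total coefficient of the terms with $X_\omega=X$ is at most $(n\Lambda)^{O(1)}\pi(X)$. Likewise, that of the terms with $X_{\omega'}=X'$ is at most $(n\Lambda)^{O(1)}\pi(X')$. Grouping the terms by $(X,X')$ proves the lemma. ∎

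### C. Replacing a jump by transitions

Write $a\gtrsim b$ for $a\ge n^{-O(1)}2^{-O(n/k)}b$.

**Lemma S5.** *Let $X\oplus X'$ be bounded, and put $\tau=\min\{\operatorname{Haf}(X),\operatorname{Haf}(X')\}$. A bounded sequence of single-edge additions and deletions leads from $X$ to $X'$ through matchings of Hafnian $\gtrsim\tau$.*

*Proof.* Take a maximal matching $M$ of $G-(V(X)\cup V(X'))$. Let $I$ be the independent set that it leaves uncovered there, and put
$$S=V\setminus I,\qquad\hat X=X\cup M,\qquad\hat X'=X'\cup M.$$
Both $\hat X$ and $\hat X'$ cover all but a bounded part of $S$.

Call a set $T$ *heavy* if $h_c(T)\gtrsim\tau$ for a bounded $c$, where $h_c$ refers to $M$. Call a matching heavy if its vertex set is heavy. Then $\hat X$ and $\hat X'$ are heavy. We use two closure properties.

- **(H1)** Adding an edge to a heavy matching keeps it heavy.
- **(H2)** If $T\subseteq S$ is heavy and $S\setminus T$ is bounded, then $T\cup U$ is heavy for every bounded $U\subseteq I$ of even size. This is Lemma S3 with $T_0=T$.

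*Step 1: it suffices to join $\hat X$ to $\hat X'$ by a bounded path of heavy matchings.* Consider a matching on such a path. By pigeonhole, $\gtrsim\tau$ perfect matchings of its vertex set omit exactly the same bounded subset of $M$. Let $M_0$ be the union of these subsets over the path, together with all edges of $M$ that the path ever deletes. Then $M_0$ is bounded.

Remove $M\setminus M_0$ from every matching on the path. This gives a path from $X\cup M_0$ to $X'\cup M_0$ with all Hafnians $\gtrsim\tau$. Add $M_0$ edge by edge at the start, and delete it at the end. These extra matchings contain $X$ or $X'$, so their Hafnians are at least $\tau$.

*Step 2: safe augmentations.* Let $B\in\{\hat X,\hat X'\}$. An *augmentation* replaces an edge $ab\in B$ by edges $ub,av$, where $u,v\in I$ are distinct. Call it *safe for $B$* if $B-ab$ is heavy.

We claim that if $|I|>k/2$, then every $u\in I$ lies in a safe augmentation whose other three vertices avoid any prescribed bounded set.

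Put $\Gamma=G[V(B)]$ and $s=|V(B)|$. Every vertex of $I$ has at least $n+k-O(1)$ neighbors in $V(B)$. Define
$$F=\big\{f\in B\setminus M:\ 100s^4e^{60s/k}\,h_3(V(B)\setminus f)<h_0(V(B))\big\}.$$
Then $B-f$ is heavy for every $f\in B\setminus F$. For $f\in M$, this follows from $h_1(V(B)\setminus f)\ge h_0(V(B))$.

Suppose $F=\varnothing$. Choose $v\in I\setminus\{u\}$ outside the prescribed set. At least $2(n+k)-s-O(1)\ge2k-O(1)$ vertices $a\in V(B)$ satisfy both $a\sim v$ and $B(a)\sim u$. One of them gives the required augmentation.

Suppose $F\neq\varnothing$. By the definition of $F$, the conclusion of Lemma S2 with $d=k$ fails. The number of low vertices of $\Gamma$ outside $V(F)$ must therefore exceed
$$\delta(\Gamma)-k\ge(n+k)-(2n-s)-k=s-n.$$
The vertex $u$ has at most $s-n-k+O(1)$ non-neighbors in $V(B)$. So at least $k-O(1)$ of these low vertices $a$ satisfy $B(a)\sim u$. Each low vertex has at least $n+k-s/2\ge k$ neighbors outside $V(B)$, and hence $k-O(1)$ neighbors in $I$. We can thus choose $a$, $b=B(a)$, and then $v$, as required. This proves the claim.

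*Step 3: preparing a deletion.* For a family $\mathcal A$ of vertex-disjoint augmentations, let a superscript $\mathcal A$ denote the result of applying them all. Let $D\subseteq B$ and $Q\subseteq V$ be bounded. We claim that there is a bounded such family, safe for $B$ and avoiding $Q\cup V(D)$, for which $(B\setminus D)^{\mathcal A}$ is heavy.

Put $T=V(B\setminus D)$. From each perfect matching of $V(B)$ that contains $M$, delete the edges meeting $V(D)$. There are $n^{O(1)}$ possibilities for the deleted edge set. The most frequent one yields a heavy set $T_0\subseteq T$ with $S\setminus T_0$ bounded.

Take $U_0$ from Lemma S3. If $U_0=\varnothing$, take $\mathcal A=\varnothing$. Otherwise $|I|>k/2$, and Step 2 supplies disjoint safe augmentations, one for each vertex of $U_0$, avoiding $Q\cup V(D)$. In either case, $\mathcal A$ adds a bounded even set $U\supseteq U_0$ to the vertex set. By Lemma S3, $T\cup U$ is heavy.

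*Step 4: the path.* Apply Step 3 to $B=\hat X$ and $D=X\setminus X'$, obtaining $\mathcal A$. The set $D'$ of edges replaced by $\mathcal A$ lies in $\hat X\cap\hat X'$. Apply Step 3 again to $B=\hat X'$ and $D'$, with $Q$ the vertex set of $\mathcal A$, obtaining $\mathcal A'$. Follow the route
$$\hat X\ \to\ \hat X^{\mathcal A}\ \to\ (\hat X')^{\mathcal A}\ \to\ (\hat X')^{\mathcal A\cup\mathcal A'}\ \to\ (\hat X')^{\mathcal A'}\ \to\ \hat X'.$$

In the first, third and fifth legs, perform or undo the augmentations one at a time. An augmentation is performed by deleting $ab$ and then adding two edges. Its smallest intermediate matching covers $V(B-ab)$ and a bounded even subset of $I$. Here $B=\hat X$ in the first leg and $B=\hat X'$ in the other two. By safety, (H2) and (H1), all matchings in these legs are heavy.

In the second leg, delete $D$ and then add $X'\setminus X$. Every matching contains the heavy matching $(\hat X\setminus D)^{\mathcal A}$.

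In the fourth leg, delete the edges added by $\mathcal A$ and then restore $D'$. Every matching contains the heavy matching $(\hat X'\setminus D')^{\mathcal A'}$. By (H1), the whole path is heavy. ∎

### D. The mixing time

*Proof of Theorem 2.* Route each pair $X,X'$ in Lemma S4 along its path from Lemma S5. Every matching $X''$ on this path has
$$\pi(X'')\gtrsim\Lambda^{-O(1)}\min\{\pi(X),\pi(X')\}.$$
A transition between $X''$ and $X''+e$ has stationary flow at least $\pi(X'')/(4n^2\Lambda^2)$ in either direction. The paths have bounded length, so each transition is used by $n^{O(1)}$ pairs. By Cauchy–Schwarz,
$$\operatorname{Var}_\pi g\le(n\Lambda)^{O(1)}2^{O(n/k)}\sum_{X,X'}\pi(X)P(X,X')\big(g(X)-g(X')\big)^2.$$
The spectral gap $\gamma$ therefore satisfies $\gamma^{-1}\le(n\Lambda)^{O(1)}2^{O(n/k)}$.

The matrix $P$ is an average of reversible single-edge updates. Each nontrivial block of such an update has two states, and its two transition probabilities sum to at most $1$. So $P$ is positive semidefinite, and $\gamma$ is also the absolute gap.

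The standard bound [12, Chapter 12] now gives $t_{\rm mix}(\epsilon)\le\lceil\gamma^{-1}\ln(1/(\epsilon\pi_{\min}))\rceil$. There are $n^{O(n)}$ matchings, each with Hafnian between $1$ and $n^{O(n)}$. Hence $\ln(1/\pi_{\min})=O(n\ln(n\Lambda))$, which completes the proof. ∎

## Supplementary Note 4: Slow Mixing from the Empty Matching

*Proof of Theorem 4.* Let $L$ be large and even. Implied constants in this note may depend on $\lambda$. For each $i\in\mathbb Z_L$, take:

- a clique $C_i$ of size $L^{16}$, with disjoint subsets $A_i$ and $B_i$ of sizes $16L^{12}$ and $L^6$;
- an independent set $R_i$ of size $L^2$, completely joined to $A_i$;
- a vertex $q_i$, joined to all of $B_i$ and all of $R_{i+1}$.

Edges between $q_i$ and $R_{i+1}$ are *links*. Edges with exactly one end in a clique are *spokes*. There are $O(L^{15})$ spokes, and $n\le L^{17}$.

Let $\mathcal T$ be the set of matchings that contain a link at every $q_i$ and leave at most $L^3$ vertices of each clique uncovered. Put $\mathcal S=\{V(X):X\in\mathcal T\}$.

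*Step 1: links are rarely deleted in $\mathcal T$.* Fix $S\in\mathcal S$. Let $c_i,\alpha_i,\beta_i,r_i$ be the sizes of its intersections with $C_i,A_i,B_i,R_i$. Each $c_i+r_i$ is odd. So every perfect matching of $S$ matches exactly one of $q_{i-1},q_i$ into $C_i\cup R_i$. It therefore uses either $L$ links or none.

Writing $(\alpha)_r$ for the falling factorial, the numbers of these two kinds are
$$H_1=\prod_i r_i\,(\alpha_i)_{r_i-1}\,(c_i-r_i)!!,\qquad H_0=\prod_i\beta_i\,(\alpha_i)_{r_i}\,(c_i-r_i-2)!! .$$
For large $L$,
$$\frac{H_1}{H_0}=\prod_i\frac{r_i(c_i-r_i)}{\beta_i(\alpha_i-r_i+1)}\le\left(\frac{L^2\cdot L^{16}}{(L^6/2)\cdot8L^{12}}\right)^L=4^{-L}.$$
Thus a step from $\mathcal T$ deletes a link with probability at most $4^{-L}$.

*Step 2: $\nu(\mathcal S)=o(1)$.* For $S\in\mathcal S$, choose $x\in(S\cap C_1)\setminus A_1$ and put $S'=S\setminus\{q_1,x\}$. Counting perfect matchings without links gives
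$$\operatorname{Haf}(S')\ge H_0/\beta_1\ge\operatorname{Haf}(S)/(2L^6).$$
Hence $\nu(S)\le4\lambda^2L^{12}\nu(S')$. There are at least $L^{16}/2$ choices of $x$, and each $S'$ arises from at most $L^3+1$ pairs $(S,x)$. It follows that $\nu(\mathcal S)=O(1/L)$.

*Step 3: the chain enters $\mathcal T$.* Give every edge an addition clock of rate $\lambda^2$ and a deletion clock of rate $1$, all independent Poisson processes. Additions are made when possible, and deletions are accepted with the Hafnian ratio. The states after successive rings form the double-loop chain.

In any state $X$, edges inside $C_i$ are deleted at total rate at most $1$. To see this, condition the inner perfect matching on the set of $2j$ vertices that it matches within $C_i$. It is uniform on that set, so it shares on average at most $j/(2j-1)\le1$ edges with $X$ there. While $X$ has no spokes, the total deletion rate is therefore at most $2L$.

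Compare the chain with the greedy process that uses only the addition clocks of links and clique edges. The two agree until the first deletion or the first addition of a spoke. Put $\theta=L^{-3/2}$. A deletion separates them before time $\theta$ with probability at most $2L\theta=o(1)$.

In the greedy process, a clique with $m$ uncovered vertices waits for mean time $1/(\lambda^2\binom m2)$. By symmetry, a given clique vertex stays uncovered for expected time
$$\sum_{m=2,4,\dots,L^{16}}\frac m{L^{16}}\cdot\frac1{\lambda^2\binom m2}=O(L^{-16}\ln L).$$
The spoke clocks are independent of the greedy process. So the probability that some spoke's addition clock rings while its clique end is uncovered is $O(L^{-1}\ln L)$.

A clique reaches at most $L^3/2$ uncovered vertices in expected time $O(L^{-3})$. By Markov's inequality and a union bound, all cliques do so by time $\theta$ with probability $1-O(L^{-1/2})$. Every $q_i$ has a link by then, except with total probability at most $Le^{-\lambda^2\sqrt L}$. Finally, the expected number of rings by time $\theta$ is $|E|(1+\lambda^2)\theta=o(n^2)$.

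With probability $1-o(1)$, then, the chain has taken at most $2n^2$ steps by time $\theta$, lies in $\mathcal T$, and leaves at most $L^3/2$ vertices of each clique uncovered.

*Step 4: the chain stays in $\mathcal T$.* Start from such a state. Let $m_j$ be the number of uncovered vertices of a fixed clique after $j$ further steps, and put $\rho=1/(|E|(1+\lambda^2))$.

At most $L^2+1$ spokes of any matching meet this clique. So $m_j$ increases with probability at most $(L^2+2)\rho$, and by at most $2$. It decreases by $2$ with probability $\lambda^2\binom{m_j}2\rho$. For large $L$, the quantity $2^{m_j}$ thus has nonpositive drift when $m_j\ge L^3/2$. Otherwise its drift is at most $3\cdot2^{L^3/2}$. Consequently
$$\mathbb E\,2^{m_j}\le(1+3j)2^{L^3/2},\qquad\Pr[m_j>L^3]\le(1+3j)2^{-L^3/2}.$$

Take a union bound over all cliques and all $j\le2^L$, and use Step 1 for the links. The chain stays in $\mathcal T$ for $2^L$ steps with probability $1-o(1)$. Hence $\Pr[V(X_t)\in\mathcal S]=1-o(1)$ uniformly for $2n^2\le t\le2^L$. Since $\nu(\mathcal S)=o(1)$ and $L\ge n^{1/17}$, the theorem follows. ∎
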